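# Splitting Classes in Hyperrobust Team Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A team learns a class of recursive functions hyperrobustly if every image of a function in the class under a primitive recursive operator is learned by some member of the team. This paper asks whether a class can be split into parts which need smaller teams than the whole. The answer comes from a complete description of the possible team sizes of finite unions. Given a family of classes, assign to each finite subfamily the hyperrobust team size of its union, minus one. The set functions obtained in this way are exactly the suprema of additive functions with nonnegative integer weights. This holds for Ex and for BC, and the only constraint linking the two criteria is that BC never needs more learners than Ex. In particular, the union of classes needing $m$ and $n$ learners needs at most $m+n-1$, and this bound is attained for all $m$ and $n$. The examples use a coding trick which survives all primitive recursive operators: they consist of functions whose images are either primitive recursive or reveal, in the limit, which function they came from.

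## 1 Introduction

The non-union theorem of Bārzdiņš [4] and Blum and Blum [5] is a standard application of self-reference. The functions which begin with a program for themselves are learnable, and so are the functions which are almost everywhere 0, but no single learner succeeds on both classes. Smith [19] and Daley [8] extended this to proper hierarchies of teams for Ex and BC. In these hierarchies, a class needing $n$ learners is by definition a union of $n$ classes needing one learner each.

Robust learning was meant to exclude such coding. Fulk [9] and Jain, Smith and Wiehagen [10] found that much remains possible when each transformed copy of a class has its own learner. Ott and Stephan [16] therefore demanded success on many copies at once:

> a class $S$ is learned *hyperrobustly* when the class $[S]$ of all images of its members under primitive recursive operators is learned.

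They proved that hyperrobust Ex-learning is just learning by enumeration, while the hyperrobust team hierarchies remain proper. Consequently, a class which hyperrobustly needs two Ex-learners is never the union of two classes which need one. They read this as a sign that taking closures leaves no way to cut a class into two easier parts [16, Section 4]. Later work on robust learning includes [6] and the survey [11], but it seems not to have been asked whether this reading is correct for larger teams. More generally:

> how does the hyperrobust team size of a union depend on the team sizes of its parts?

If splitting never helped, the size of a union would be the maximum of the sizes of its parts. This turns out to be false from size three on. There is even a sequence of classes, each needing two learners, such that any $k$ of them together need exactly $k+1$. What the closure guarantees is that finitely many teams can share *one* learner. Theorem 5.1 gives the full answer:

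> up to this one shared learner, the team sizes of the finite unions in a family form a supremum of additive functions with nonnegative integer weights, and every such supremum occurs.

The closest earlier results on systems of unions concern learning without robustness. Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [1] showed that three classes have an Ex-learnable union whenever any two of them do. Such closedness properties were studied for teams by Smotrovs [20] and for bounded mind changes and anomalies in [2]. Teams with general success conditions appear in [3]. Corollary 5.3 connects that setting with the present one: the hyperrobust patterns of team sizes are precisely the ordinary patterns shifted by one.

The notation is as follows. The Turing machine with index $k$ computes $\varphi_k$, and $f[n]$ is the string $f(0)\ldots f(n-1)$. Classes consist of total recursive functions. A learner is a total recursive map from strings to programs. It *BC-learns* $f$ if $M(f[n])$ is a program for $f$ for almost all $n$, where $M$ denotes the learner. It *Ex-learns* $f$ if, in addition, these programs are eventually constant. A class is in Num if it is contained in a uniformly recursive family of total functions. Such a class is Ex-learnable by enumeration, and one example is the class PRIM of all primitive recursive functions.

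For $I\in\{\mathrm{Ex},\mathrm{BC}\}$, the *team size* $t_I(S)$ is the least number of learners such that each $f\in S$ is $I$-learned by one of them. It is $\infty$ if no finite team suffices. The *hyperrobust team size* is
$$h_I(S)=t_I([S]).$$
A statement without the subscript holds for either criterion, read consistently throughout. Given classes $S_j$ and a set $K$ of indices, $S_K$ denotes $\bigcup_{j\in K}S_j$. Standard facts from recursion theory are used as in Odifreddi [15].

## 2 General Results

As in [16], an operator $\Theta$ is primitive recursive if
$$\Theta(f)(x)=G(x,f[H(x)])$$
for primitive recursive functions $G$ and $H$. Let $\Theta_0,\Theta_1,\ldots$ be the enumeration of these operators obtained by listing all pairs $G_i,H_i$ of primitive recursive definitions. Write $[f]$ for $[\{f\}]$, and call $C$ *closed* if $[C]=C$. The following is immediate from the definition, since these operators include the identity and are closed under composition.

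**Fact 2.1** *Every class $[S]$ is closed, and $[S\cup S']=[S]\cup[S']$. The class $[f]$ contains* PRIM *and all finite variants of $f$.*

Teams will be reorganized by two familiar methods, the amalgamation of programs [7] and the selection of those team members which do not keep making mistakes [17, 18]. The *amalgam* of a finite list of programs runs all of them on its input and returns the first value found. If all programs in the list compute subfunctions of $f$, so does the amalgam. If moreover one of them computes $f$, so does the amalgam.

In the BC case, call a learner *sound on $f$* if almost all its conjectures on $f$ compute subfunctions of $f$. In the Ex case, require also that the conjectures converge. A learner which learns $f$ is sound on $f$.

**Fact 2.2** (a) *Let $\mathcal Z$ be a nonempty finite family of finite sets of learners. There is a learner $N$ with the following property. Whenever some set in $\mathcal Z$ consists of learners sound on $f$, there is such a set $Z\in\mathcal Z$ for which $N(f[s])$ is, for almost all $s$, the amalgam of the programs $M(f[s])$ with $M\in Z$. In particular, $N$ is then sound on $f$, and it learns $f$ if some member of $Z$ does.*

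(b) *For every team of $n$ learners there are learners $N_1,\ldots,N_n$ as follows. If at least $c$ team members are sound on $f$, then $N_c$ is sound on $f$. If exactly $c$ are sound on $f$ and one of them learns $f$, then $N_c$ learns $f$.*

**Proof** On input $f[s]$, count for each learner $M$ the numbers $m<s$ for which $\varphi_{M(f[m])}$ is seen within $s$ steps to contradict $f[s]$. In the Ex case, add the number of mind changes made so far. This counter is nondecreasing in $s$, and it is bounded iff $M$ is sound on $f$.

The learner $N$ chooses the first set in $\mathcal Z$ with the least sum of counters and amalgamates the current conjectures of its members. If one of these sums is bounded, the choice converges to a set with bounded sum. This proves (a). For (b), take the family of all $c$-element subsets of the team. ∎

A *weight* on an index set $J$ is a function $w:J\to\mathbb N$ which is almost everywhere 0. Put $w(K)=\sum_{j\in K}w(j)$. The next result, a variation on Pitt's argument [17], says that the learners needed for a union can be charged to its parts without overcharging any subunion.

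**Theorem 2.3** *Let $K$ be finite and nonempty, and let the classes $D_j$, $j\in K$, have finite team sizes. There is a weight $w$ on $K$ such that $w(K)=t(D_K)$ and $w(L)\le t(D_L)$ for all nonempty $L\subseteq K$.*

**Proof** For each nonempty $L\subseteq K$, fix a team $\mathcal M_L$ of $t(D_L)$ learners for $D_L$. Let $\mathcal M$ be the disjoint union of these teams. For $Z\subseteq\mathcal M$, let $\nu(Z)$ be the maximum of $w(K)$ over the weights $w$ on $K$ which satisfy
$$w(L)\le |Z\cap\mathcal M_L|\quad\text{for all nonempty }L\subseteq K.$$
Put $n=\nu(\mathcal M)$. The constraint for $L=K$ gives $n\le t(D_K)$, so it suffices to learn $D_K$ with $n$ learners. For $c=1,\ldots,n$, obtain the $c$-th learner by applying Fact 2.2(a) to $\{Z:\nu(Z)\ge c\}$.

Let $f\in D_j$, let $Y$ be the set of all members of $\mathcal M$ which are sound on $f$, and let $c=\nu(Y)$. Each team $\mathcal M_L$ with $j\in L$ has a member which learns $f$. The weight which is 1 at $j$ and 0 elsewhere therefore shows that $c\ge1$, and clearly $c\le n$. On $f$, the $c$-th learner settles on a set $Z\subseteq Y$ with $\nu(Z)\ge c$.

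Suppose that no member of $Z$ learns $f$. Then $|Y\cap\mathcal M_L|\ge|Z\cap\mathcal M_L|+1$ whenever $j\in L$. Increasing an optimal weight for $Z$ by 1 at $j$ gives $\nu(Y)\ge c+1$, a contradiction. So some member of $Z$ learns $f$, and hence the $c$-th learner does. ∎

**Definition 2.4** Let $\emptyset\ne J\subseteq\mathbb N$, and let $\alpha$ map the finite nonempty subsets of $J$ to $\mathbb N\cup\{\infty\}$. Then $\alpha$ is a *packing function* if there is a nonempty set $W$ of weights on $J$ such that, for all $K$,
$$\alpha(K)=\sup\{w(K):w\in W\}.$$

These are the integer-weight versions of the XOS functions from auction theory [14]. Let $W(\alpha)$ be the set of all weights satisfying $w(K)\le\alpha(K)$ for every $K$. If any set $W$ witnesses Definition 2.4, then $W(\alpha)$ does.

## 3 Closed Classes can Share One Learner

This section isolates the one advantage of closed classes. In the Ex case, the proof applies the padding method of Ott and Stephan [16, Theorem 2.7] to a whole team. In the BC case, each team is made to learn where the other teams go wrong.

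**Theorem 3.1** *Let $C_1,\ldots,C_r$ be nonempty closed classes with finite team sizes $n_1,\ldots,n_r$. There is a learnable class $R$ such that $t(C_j\setminus R)\le n_j-1$ for all $j$.*

**Proof for Ex** Code $f$ by the binary function $\hat f=0^{f(0)}10^{f(1)}1\ldots$. The string $\hat f[x]$ is obtained primitive recursively from $f[x]$, and programs for $\hat f$ translate effectively into programs for $f$. Hence $\{f:\hat f\in F\}$ is Ex-learnable for every $F\in\mathrm{Num}$. Since Num is closed under finite unions, it suffices to treat one closed class $C$, with a team of $n$ learners, and to find an $R$ of this form.

For a binary string $\sigma$, let $\ell(\sigma)$ be the least $\ell$ such that, for each $v\in\{0,1\}$, there is a team member $M$ for which one of the following is verified by computations of at most $\ell$ steps each:

- $\varphi_{M(\sigma)}(|\sigma|)$ is defined;
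- $M(\sigma v0^{k})\ne M(\sigma)$ for some $k\le\ell$.

Such an $\ell$ exists. Indeed, some team member learns $\sigma v0^\infty\in C$, and either it changes its mind after $\sigma$ or its conjecture on $\sigma$ is already correct. The relation $\ell(\sigma)\le y$ is primitive recursive.

Let $\Theta(f)$ be the limit of the strings $\sigma_x$, where $\sigma_0$ is empty and
$$\sigma_{x+1}=\sigma_x\,\hat f(x)\,0^{\ell(\sigma_x)}.$$
To compute $\Theta(f)(y)$, one needs only $f[y+1]$, and every search for a value of $\ell$ can be cut off at $y$. So $\Theta$ is primitive recursive. A program for $\Theta(f)$ translates effectively into one for $f$, by recovering $\sigma_0,\sigma_1,\ldots$ in turn.

The string $\sigma_x$ depends only on $\hat f[x]$, and its definition makes sense with any binary string in place of $\hat f[x]$. Thus one obtains a total recursive predictor $P$ on binary strings as follows. On input $\hat f[x]$, run the computations $\varphi_{M(\sigma_x)}(|\sigma_x|)$ for all team members $M$ for $\ell(\sigma_x)$ steps. Return the first binary value found, or 0 if there is none. Let $F$ consist of the functions which begin with an arbitrary binary string and then follow $P$. Then $F\in\mathrm{Num}$. Put $R=\{f:\hat f\in F\}$.

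Suppose that all $n$ members are sound on $\Theta(f)$. For almost all $x$, the second alternative fails for $\sigma=\sigma_x$ and $v=\hat f(x)$, so the first holds. By soundness, for almost all $x$ every value found equals $\Theta(f)(|\sigma_x|)=\hat f(x)$. Hence $f\in R$.

So, for $f\in C\setminus R$, between 1 and $n-1$ members are sound on $\Theta(f)\in C$. One of the learners $N_1,\ldots,N_{n-1}$ from Fact 2.2(b) learns $\Theta(f)$. Running these learners on $\Theta(f)$ and translating their conjectures gives a team for $C\setminus R$. ∎

**Proof for BC** Fix a team $\mathcal M_k$ of $n_k$ learners for each $C_k$. Let $P_k(\sigma)$ be the first value found among the computations $\varphi_{M(\sigma)}(|\sigma|)$ with $M\in\mathcal M_k$, and fix a program for this partial recursive predictor. Using a primitive recursive pairing bijection with $\langle x,z\rangle\ge x$, define
$$E_k(f)(\langle x,z\rangle)=\begin{cases}1+\operatorname{code}(f[x+1])&\text{if }P_k(f[x])\text{ halts in exactly }z\text{ steps}\\&\text{with a value other than }f(x),\\0&\text{otherwise.}\end{cases}$$
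The operator $E_k$ is primitive recursive, and $E_k(f)[x]$ can be computed from $f[x]$. Call $k$ *quiet on $f$* if $P_k$ makes only finitely many wrong predictions on $f$, that is, if $E_k(f)$ is almost everywhere 0.

A new predictor $Q$ adopts a prediction only when every team vouches for it. On input $f[x]$, it searches for $k$ and $z$ such that

- $P_k(f[x])$ halts in exactly $z$ steps, and
- each of $\mathcal M_1,\ldots,\mathcal M_r$ contains a learner $M$ with $\varphi_{M(E_k(f)[x])}(\langle x,z\rangle)=0$.

It returns $P_k(f[x])$ for the first pair found. Let $R$ be the class of all $f$ with $Q(f[x])=f(x)$ for almost all $x$. This class is BC-learnable: on input $\sigma$, conjecture the program which extends $\sigma$ by iterating $Q$.

Now fix $j$. For $f\in C_j$, the finite set
$$\Gamma(f)=\{f\}\cup\{E_k(f):k\text{ is not quiet on }f\}$$
is contained in $C_j$. For each $g\in\Gamma(f)$, count the members of $\mathcal M_j$ which are sound on $g$, and let $c(f)$ be the least of these counts. Then $1\le c(f)\le n_j$.

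First suppose that $c(f)=n_j$. All members of $\mathcal M_j$ are sound on $f$ and one of them learns $f$, so $P_j(f[x])=f(x)$ for almost all $x$. Thus $E_j(f)$ is almost everywhere 0. It therefore belongs to every $C_k$ and is learned by a member of every team. For almost all $x$, the search of $Q$ consequently has a solution with $k=j$, so $Q(f[x])$ is defined.

If $Q$ made infinitely many wrong predictions on $f$, infinitely many would come from the same $P_k$. Then $k$ would not be quiet, so all members of $\mathcal M_j$ would be sound on $E_k(f)$. But infinitely many of their conjectures on $E_k(f)$ would take the value 0 at a place where $E_k(f)$ is nonzero. This contradiction shows that $f\in R$.

It remains to learn $\{f\in C_j:c(f)=c\}$ with one learner for each $c<n_j$. Take $N_c$ from Fact 2.2(b) for the team $\mathcal M_j$. Let $\operatorname{dec}(i)$ be the program which, on input $y$, searches the range of $\varphi_i$ for a number $1+\operatorname{code}(\tau)$ with $|\tau|>y$ and returns $\tau(y)$. If $\varphi_i$ is a subfunction of $E_k(f)$, then $\operatorname{dec}(i)$ computes a subfunction of $f$. If $\varphi_i=E_k(f)$ and $k$ is not quiet, it computes $f$.

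On input $f[s]$, let $\eta_k$ be the longest prefix of $E_k(f)[s]$ ending in a nonzero value, or the empty string if there is none. Form the list
$$N_c(f[s]),\quad \operatorname{dec}(N_c(\eta_1)),\quad\ldots,\quad\operatorname{dec}(N_c(\eta_r)).$$
Delete the programs seen within $s$ steps to contradict $f[s]$, and output the amalgam of the others.

Let $c(f)=c$. If $k$ is quiet on $f$, then $\eta_k$ is eventually constant. The corresponding program either computes a subfunction of $f$ or is deleted for almost all $s$. If $k$ is not quiet, then $|\eta_k|$ tends to infinity. Since $N_c$ is sound on all functions in $\Gamma(f)$, for almost all $s$ the programs retained compute subfunctions of $f$. Moreover, $N_c$ learns a function in $\Gamma(f)$ at which the minimum is attained. So, for almost all $s$, one of the programs computes $f$ and is retained. Hence $f$ is BC-learned. ∎

## 4 Self-Reference Survives the Closure

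To show that no more than one learner can be shared, one needs functions which defeat a given team but become easy once the identity of that team is known. Writing its index into a function is useless, because an operator can erase it. Instead, the functions are built so that no two of them have a common image outside PRIM. Every remaining image then determines its source.

The construction combines the rotating diagonalization used for team hierarchies [8, 19] with the minimal pair strategy of Lachlan [12] and Yates [21], in which only one side of an agreement may change at a time. Minimal pairs for a subrecursive reducibility were constructed by Ladner [13].

A *task* consists of a criterion (Ex or BC), a number $d\ge1$, a list of $d$ programs for possibly partial learners, and *labels* $j_1,\ldots,j_d\in\mathbb N$. The labels are used only in Section 5. Fix a primitive recursive listing of all tasks, and identify $e$ with the $e$-th task. Below, $d$ always refers to the task under discussion.

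**Theorem 4.1** *There are binary recursive functions $f_e$, numbers $o(e)\in\{1,\ldots,d+1\}$ and uniformly recursive binary trees $T_e$ with the following properties.*

(a) *No total learner in the list of $e$ learns $f_e$ under the criterion of $e$.*

(b) *If $o(e)=d+1$, then $f_e$ is almost everywhere 0. If $o(e)\le d$, a program for $f_e$ can be found in the limit, uniformly from $e$ and $o(e)$.*

(c) *The function $f_e$ is an infinite branch of $T_e$, and every infinite branch of $T_e$ is a finite variant of $f_e$. For an* Ex*-task, $T_e$ has at most $2^d$ infinite branches.*

(d) *If $e\ne e'$, then $[f_e]\cap[f_{e'}]=\mathrm{PRIM}$.*

**Proof** Compile the definitions of $G_i$ and $H_i$ into programs in the usual way. The compilation is primitive recursive, and each of these programs has a primitive recursive time bound. Call $(i,x)$ *visible at stage $s$* if

- $x<s$,
- $H_i(x)$ halts within $s$ steps with a value at most $s$, and
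- $G_i(x,\tau)$ halts within $s$ steps for all binary $\tau$ of length $H_i(x)$.

Visibility is a primitive recursive relation. For each $i$ there is a primitive recursive function $v_i$ such that $(i,x)$ is visible at all stages $s\ge v_i(x)$.

For each task $e$, the construction maintains a binary function $c_e$, initially $0^\infty$. Its value at the beginning of stage $s$ is written $c_{e,s}$. The task has *slots* $(e,1),\ldots,(e,d)$, which are occupied by the $d$ entries of its list, one per slot. Each slot has a *rank* and a *threshold*, both initially $e$. A *requirement* is a number $q=\langle e,i,e',i'\rangle$ with $e\ne e'$. Initially all requirements are unmarked.

Stage $s$ has two steps.

**Step 1.** Consider each unmarked requirement $q=\langle e,i,e',i'\rangle\le s$. If there is an $x$ such that $(i,x)$ and $(i',x)$ are visible and
$$\Theta_i(c_e)(x)\ne\Theta_{i'}(c_{e'})(x),$$
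then mark $q$, and replace the threshold $b$ of every slot of rank greater than $q$ by $\max\{b,s\}$.

**Step 2.** Let $s=\langle e,p,z\rangle$. If $(e,p)$ is not a slot, end the stage. Otherwise let $M$ be its occupant, $u$ its rank and $b$ its threshold. Using computations of at most $s$ steps, look for

1. an $m$ with $b\le m<s$ and $\varphi_{M(c_e[m])}(m)$ defined, where only $m=b$ is allowed for an Ex-task; or
2. for an Ex-task, an $m$ with $b<m\le s$ and $M(c_e[m])\ne M(c_e[b])$.

If neither is found, end the stage. Otherwise the slot *acts* as follows.

- If the first search succeeds, take the least such $m$ and set $c_e(m)$ to a bit different from the value found. If only the second succeeds, leave $c_e$ unchanged.
- Unmark all requirements $q\ge u$.
- Set the rank and the threshold of every slot $(e,p')$ with $p'\ge p$ to $s$.
- Order the entries occupying the slots $(e,p),\ldots,(e,d)$ cyclically by their positions in the list. Put the successor of $M$ into $(e,p)$, and put the others into the later slots in list order.

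At the beginning of stage $s$, only tasks and requirements below $s$ differ from their initial state, and all searches in a stage are bounded. Thus $c_{e,s}(x)$ is a primitive recursive function of $e,s,x$.

During stage $s$, the rank $u$ and threshold $b$ of a slot of $e$ satisfy $e\le u\le b\le\max\{e,s\}$, and the slot acts only if $b<s$. Hence ranks and thresholds never decrease, any of them which changes at stage $s$ becomes $s$, and each action strictly increases the rank of the acting slot.

*Convergence and* (c). From stage $s$ on, each slot of $e$ changes at most one value of $c_e$ below $s$, since after one action its threshold is at least $s$. So $f_e=\lim_s c_{e,s}$ exists pointwise, and $f_e[s]$ differs from $c_{e,s}[s]$ in at most $d$ places. For an Ex-task, these places are among the thresholds of its slots at the beginning of stage $s$.

Let $T_e$ consist of the binary strings $\sigma$ such that, for each $s\le|\sigma|$, the string $\sigma[s]$ differs from $c_{e,s}[s]$ in at most $d$ places and, for an Ex-task, only at those thresholds. These trees are uniformly recursive, and $f_e$ is a branch of $T_e$. A function which differs from $f_e$ in $d+1$ places differs there from $c_{e,s}$ for all large $s$, so it is not a branch. For an Ex-task, each level of $T_e$ has at most $2^d$ nodes. This proves (c).

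*Verification of* (d). A requirement $q$ is unmarked only by an action of a slot of rank at most $q$. Such a slot belongs to a task $e\le q$, and it can act only finitely often while its rank is at most $q$. So each requirement changes its status only finitely often.

Suppose that $q=\langle e,i,e',i'\rangle$ is marked at stage $s$ and stays marked. Every slot acting afterwards has rank greater than $q$ when it acts. Either its rank already exceeded $q$ when $q$ was marked, or its rank and threshold have been reset since then. In both cases its threshold is at least $s$. Thus no value below $s$ changes again, and the disagreement found persists: $\Theta_i(f_e)\ne\Theta_{i'}(f_{e'})$.

Now let $g=\Theta_i(f_e)=\Theta_{i'}(f_{e'})$. Then $q$ is unmarked throughout all stages from some $s_1\ge q$ on. Put $s(x)=\max\{s_1,v_i(x),v_{i'}(x)\}$. By Step 1,
$$\Theta_i(c_{e,s})(x)=\Theta_{i'}(c_{e',s})(x)\quad\text{for all }s\ge s(x).$$
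At most one of $c_e$ and $c_{e'}$ changes in any stage. So this common value is independent of $s$ and equals its limit $g(x)$. Therefore $g(x)=\Theta_i(c_{e,s(x)})(x)$, and $g$ is primitive recursive. The reverse inclusion in (d) is Fact 2.1.

*Verification of* (b). Let $o(e)$ be the least $p$ such that $(e,p)$ acts infinitely often, or $d+1$ if there is none. In the latter case $f_e$ is almost everywhere 0. Let $s_0$ be the least stage from which on no slot $(e,p)$ with $p<o(e)$ acts. It can be found in the limit from $e$ and $o(e)$.

If $o(e)\le d$ and $(e,o(e))$ acts at a stage $s\ge s_0$, then every slot of $e$ which acts later has threshold at least $s$. Hence
$$f_e[s]=c_{e,s+1}[s].\tag{$*$}$$
There are infinitely many such stages, so $(*)$ yields a program for $f_e$ from $e$, $o(e)$ and $s_0$. This proves (b) and shows that every $f_e$ is recursive.

*Verification of* (a). From stage $s_0$ on, a slot $(e,p)$ with $p<o(e)$ keeps its occupant $M$ and its rank. Its threshold changes only when a requirement below this rank is marked, so it reaches a final value $b$. The slot is examined infinitely often and never acts again. Suppose that $M$ is total. For a BC-task, it follows that $\varphi_{M(f_e[m])}(m)$ is undefined for all $m\ge b$. For an Ex-task, it follows that $M$ keeps the conjecture $M(f_e[b])$ forever and that this program is undefined at $b$. In either case $M$ does not learn $f_e$.

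Every other entry $M$ occupies $(e,o(e))$ at infinitely many of its actions, by the rotation rule. By $(*)$, each such action from stage $s_0$ on exhibits a wrong conjecture of $M$ on $f_e$ or, only for an Ex-task, a mind change of $M$ on $f_e$. This occurs on a prefix at least as long as the current threshold, and these thresholds tend to infinity. So $M$ does not learn $f_e$ either. ∎

The trees make the uniqueness in (d) effective in the limit. This is the promised form of self-reference.

**Corollary 4.2** (a) *There is a machine which, for every $e$ and every $g\in[f_e]\setminus\mathrm{PRIM}$, converges on $g$ to $e$.*

(b) *For every total recursive function $\pi$, the union of the classes $[f_e]\setminus\mathrm{PRIM}$ with $o(e)=\pi(e)$ is* Ex*-learnable.*

**Proof** Say that the pair $(i,e')$ *passes test $x$* on $g$ if some $\sigma\in T_{e'}$ of length $\max\{x,H_i(0),\ldots,H_i(x)\}$ satisfies
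$$G_i(y,\sigma[H_i(y)])=g(y)\quad\text{for all }y\le x.$$
This is decidable from $g[x+1]$. By compactness, the pair passes all tests iff $g=\Theta_i(f)$ for an infinite branch $f$ of $T_{e'}$.

On input $g[s]$, the machine takes the first among the first $s$ pairs which passes all tests below $s$, and outputs its second component. If there is no such pair, it outputs 0. For $g\in[f_e]$, some pair passes all tests, so the search converges to the first such pair $(i,e')$. By Theorem 4.1(c) and Fact 2.1, $g\in[f_{e'}]$. If $g\notin\mathrm{PRIM}$, then Theorem 4.1(d) gives $e'=e$.

For (b), find $e$ in the limit by (a). Since $g\notin\mathrm{PRIM}$, one has $o(e)\le d$. So a program for $f_e$ can be found in the limit from $e$ and $\pi(e)$. Using this program, find in the limit the least $i$ with $\Theta_i(f_e)=g$, discarding each $i$ once a disagreement has been seen. Output the corresponding program for $\Theta_i(f_e)$. Each search uses the current guesses of the preceding ones and runs computations for only as many steps as the input is long. The resulting learner is total and converges correctly. ∎

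This is consistent with the collapse of hyperrobust Ex-learning to Num. The learner in (b) need not succeed on the primitive recursive images, and these require one more team member.

## 5 The Team Sizes of Unions

The preceding results now combine into a characterization which treats both criteria at once. Fix a nonempty $J\subseteq\mathbb N$, and let $K$ range over its finite nonempty subsets. No effectivity is assumed of the functions $\alpha$ and $\beta$.

**Theorem 5.1** *For functions $\alpha,\beta$ with values in $\mathbb N\cup\{\infty\}$, the following are equivalent.*

(a) *There are nonempty classes $S_j$, $j\in J$, such that, for all $K$,*
$$h_{\mathrm{Ex}}(S_K)=1+\alpha(K)\quad\text{and}\quad h_{\mathrm{BC}}(S_K)=1+\beta(K).$$

(b) *Both $\alpha$ and $\beta$ are packing functions, and $\beta\le\alpha$.*

*The classes in* (a) *can be chosen to consist of binary functions.*

**Proof** (a)$\Rightarrow$(b): Since Ex-learning implies BC-learning, $\beta\le\alpha$. Fix either criterion and put $\gamma(K)=h(S_K)-1$. This function is monotone. It must be shown that $\sup\{w(K):w\in W(\gamma)\}\ge\gamma(K)$ for every $K$.

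If $\gamma(\{j\})=\infty$ for some $j\in K$, then every weight concentrated at $j$ belongs to $W(\gamma)$, and the supremum is infinite. Otherwise the closed classes $[S_L]$ with $\emptyset\ne L\subseteq K$ all have finite team sizes. Theorem 3.1, applied to all of them together, gives one learnable class $R$ such that the classes $D_j=[S_j]\setminus R$ satisfy
$$t(D_L)\le\gamma(L)\quad\text{for all nonempty }L\subseteq K.$$
Also $t(D_K)\ge\gamma(K)$, because a team for $D_K$ and a learner for $R$ together learn $[S_K]$. By Theorem 2.3 there is a weight $w$ on $K$ with $w(K)=\gamma(K)$ and $w(L)\le\gamma(L)$ for all these $L$. Extend $w$ by zeros. Since $\gamma$ is monotone, $w\in W(\gamma)$.

(b)$\Rightarrow$(a): For a task $e$ whose labels lie in $J$, let $w_e(j)$ be the number of its labels equal to $j$. Call such a task *admitted* if it is an Ex-task with $w_e\in W(\alpha)$ or a BC-task with $w_e\in W(\beta)$. Define
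$$S_j=\{0^\infty\}\cup\{f_e: e\text{ is admitted},\ o(e)\le d,\text{ and the }o(e)\text{-th label of }e\text{ is }j\}.$$

For the lower bounds, let $w\in W(\alpha)$ with $d=w(K)\ge1$. Setting $w$ to 0 outside $K$ keeps it in $W(\alpha)$, so assume this has been done. Given any $d$ learners, form an Ex-task $e$ with these learners and with $w_e=w$. This task is admitted. By Theorem 4.1(b), either $f_e\in S_K$ or $f_e$ is almost everywhere 0. In both cases $f_e\in[S_K]$, and none of the given learners Ex-learns it. Thus $h_{\mathrm{Ex}}(S_K)\ge1+w(K)$, which also holds trivially when $w(K)=0$. Taking the supremum gives $h_{\mathrm{Ex}}(S_K)\ge1+\alpha(K)$. The same argument with BC-tasks gives $h_{\mathrm{BC}}(S_K)\ge1+\beta(K)$.

For the upper bounds, one may assume that the bound in question is finite. For $c\ge1$, let $\pi_c(e)$ be the position of the $c$-th of those labels of $e$ which lie in $K$, or 0 if there are fewer than $c$ of them. This function is recursive. Let $A_c$ be the Ex-learner given by Corollary 4.2(b) for $\pi_c$.

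Every $g\in[S_K]\setminus\mathrm{PRIM}$ belongs to $[f_e]$ for an admitted task $e$ whose $o(e)$-th label lies in $K$. Then $o(e)=\pi_c(e)$ for some $c\le w_e(K)$, and $A_c$ learns $g$. Since $\beta\le\alpha$, all admitted tasks satisfy $w_e(K)\le\alpha(K)$. So $A_1,\ldots,A_{\alpha(K)}$ and one learner for PRIM form an Ex-team for $[S_K]$.

For BC, use the following consequence of [16, Theorems 3.4 and 3.6]. A class of binary functions is hyperrobustly BC-learnable if it is covered by the infinite branches of a uniformly recursive family of binary trees, each with only finitely many infinite branches. By Theorem 4.1(c), this applies to
$$B=\{f_e:e\text{ is an Ex-task}\}.$$
So one BC-learner succeeds on $[B]$, which contains PRIM. Every function in $[S_K]\setminus[B]$ comes from an admitted BC-task $e$, for which $w_e(K)\le\beta(K)$. Hence $A_1,\ldots,A_{\beta(K)}$ complete a BC-team for $[S_K]$. ∎

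The question about splitting is settled by simple choices of weights.

**Corollary 5.2** (a) *If $h(S)=m$ and $h(S')=n$ are finite and positive, then*
$$\max\{m,n\}\le h(S\cup S')\le m+n-1,$$
*and every value in this range occurs.*

(b) *There are classes $S_0,S_1,\ldots$ with $h_{\mathrm{Ex}}(S_K)=h_{\mathrm{BC}}(S_K)=|K|+1$ for all $K$. There are also classes with the same* Ex*-sizes whose finite unions are all hyperrobustly* BC*-learnable.*

(c) *For finite $n$, some class of hyperrobust team size $n$ is the union of two classes of smaller hyperrobust team size iff $n\ge3$.*

**Proof** Packing functions are monotone and subadditive, which gives the inequalities in (a). To obtain the value $k$, take $J=\{0,1\}$ and let $\alpha=\beta$ be generated by the weights $(m-1,k-m)$ and $(0,n-1)$. For (b), note that $\alpha(K)=|K|$ is generated by the weights with values in $\{0,1\}$, and take $\beta=\alpha$ or $\beta=0$. Part (c) follows from (a), since $n\le2(n-1)-1$ iff $n\ge3$. ∎

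Theorem 5.1 also contains laws which do not follow from the bound for two classes. Suppose that any two among four classes have a union of hyperrobust team size at most 4. Corollary 5.2(a) bounds the size of the whole union by 7. However, four nonnegative integers with pairwise sums at most 3 have total at most 5. So six learners suffice, and the weight $(2,1,1,1)$ shows that six may be needed.

The next result compares the laws of hyperrobust team learning with those of ordinary team learning.

**Corollary 5.3** *For either criterion and any function $\alpha$, the following are equivalent.*

(a) *There are classes $D_j$ with $t(D_K)=\alpha(K)$ for all $K$.*

(b) *There are nonempty classes $S_j$ with $h(S_K)=1+\alpha(K)$ for all $K$.*

**Proof** If (a) holds, then $\alpha$ is a packing function by Theorem 2.3, with infinite values handled as in Theorem 5.1. That theorem with $\beta=\alpha$ gives (b).

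If (b) holds, then $\alpha$ is a packing function by Theorem 5.1. Take the classes $S_j$ constructed there for $\beta=\alpha$, and put $D_j=[S_j]\setminus\mathrm{PRIM}$. The learners $A_c$ give $t(D_K)\le\alpha(K)$. Since PRIM needs only one learner, equality holds. ∎

Finally, one obtains the hyperrobust counterpart of the closedness results in [1, 20].

**Corollary 5.4** *Let $n\ge2$, and let a finite family of nonempty classes be given. If every union of at most $n$ of them is hyperrobustly learnable by $n$ learners, so is the union of all of them. Checking unions of at most $n-1$ classes does not suffice.*

**Proof** Put $\gamma(K)=h(S_K)-1$. If the whole union needs more than $n$ learners, some $w\in W(\gamma)$ has total at least $n$. Since $w$ is integer-valued, $w(L)\ge n$ for some set $L$ of at most $n$ indices. Then $h(S_L)>n$. Any $n$ classes from the first sequence in Corollary 5.2(b) prove the last assertion. ∎

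## 6 Conclusion

Closure under primitive recursive operators changes the laws for team sizes of finite unions in exactly one way: one learner can always be shared. At the bottom of the hierarchy this prevents splitting, as Ott and Stephan observed for Ex. Beyond the shared learner, every pattern of team sizes which is possible without robustness occurs again, and these patterns are precisely the packing functions. The reason is that an index can be attached to a function so that no primitive recursive operator removes it without making the image primitive recursive. A single Ex-learner cannot use such an index while also learning the primitive recursive images. A team can, by leaving those images to one of its members.
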